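# ALPS Revisited: Exact Penalty Conditions and Tight Approximation Guarantees for One-Shot Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot pruning of a large language model leads to one $\ell_0$-constrained least squares problem per layer. The ALPS method of Meng, Behdin, Wang and Mazumder treats this problem by ADMM with a growing penalty $\rho_t$. Their theorem shows that the iterates converge when $\sum_t1/\rho_t<\infty$, but gives no information on the quality of the limit. In this paper, we remove the summability assumption and determine what the algorithm achieves. With $L$ the norm of the Hessian, the iterates converge for every nondecreasing schedule that eventually exceeds $L$. They also converge for every schedule, however irregular, that eventually stays above $5L$. Among nondecreasing schedules, we find necessary and sufficient conditions for convergence, for optimality of the limit on its support, and for local optimality. The last of these requires $\sum_{j<t}1/\rho_j\neq O(\log t)$. We also replace the exponential constant of the original theorem by a polynomial one. Finally, with $k$ weights and condition number $\kappa$, suitable schedules come within a factor $1+O(\kappa\sqrt{s/k})$ of the best $s$-sparse objective, for every $s\le k$. No nondecreasing schedule improves the order $\kappa\sqrt{s/k}$.

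## 1 Introduction

Large language models are expensive to store and to run, and often too expensive to retrain. One-shot pruning therefore compresses a trained model layer by layer. Each dense weight matrix is replaced by a sparse one that nearly reproduces its output on a small calibration set.

ALPS [1] solves this layer-wise problem by the alternating direction method of multipliers (ADMM). It alternates a linear solve with a projection onto the $k$-sparse matrices, and raises the penalty $\rho_t$ as it goes. The main theorem of [1] says that for an increasing schedule with $\sum_t1/\rho_t<\infty$, the residuals are at most $C/\rho_t$, and the dense and sparse iterates have a common limit. Recent work on sparse plus low-rank decomposition [2] and on quantization [3] uses the same hypothesis.

This guarantee has three weaknesses. First, it applies only when the penalty grows fast enough to freeze the iterates. Second, it does not say that the limit solves the pruning problem in any sense. Third, its constant is exponential in $L\sum_t1/\rho_t$, where $L$ is the largest eigenvalue of the Hessian. We address all three, without changing the updates or the initialization.

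**Contributions.**

1. We prove convergence of the whole sequence for nondecreasing schedules that eventually exceed $L$, and for arbitrary schedules that eventually stay above $5L$ (Theorem 1). The penalty may be unbounded and the Hessian may be singular. The error is $O(\exp(-c\sum_{j<t}1/\rho_j))$.

2. We characterize exactly the nondecreasing schedules that guarantee convergence, optimality on the support, and local optimality (Theorem 4). Every schedule covered by the theorem of [1] fails the last two properties on an instance with two weights.

3. We establish the $C/\rho_t$ residual bound with a polynomial constant. When the Hessian is positive definite, one constant serves all nondecreasing schedules (Theorem 2).

4. We prove the approximation ratio $1+O(\kappa\sqrt{s/k})$ against the best $s$-sparse matrix (Theorem 3). A lower bound of order $\kappa\sqrt{s/k}$ holds for all nondecreasing schedules, even after the weights are refitted (Theorem 5).

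## 2 Related Work

**ADMM for LLM compression.** The closest work is [1]. Its theorem has been extended to three blocks [2], to quantization grids [3], and to inexact projections onto transposable masks [4]. These results change the constraint set and assert that a limit exists. Lee et al. [5] prove stationarity of limit points for a related pruning method, in an analysis with a fixed penalty.

**Nonconvex ADMM with a fixed penalty.** Li and Pong [6] prove convergence for a sufficiently large fixed penalty, and Huang et al. [7] treat discrete constraints. Themelis and Patrinos [8] obtain tight parameter ranges, which give the threshold $\rho>L$ for a convex smooth term. They also give backtracking variants. The threshold $L$ for constant penalties is thus known. In that case our basic Lyapunov function is their Douglas–Rachford envelope after an affine change of variables. Our contribution here concerns penalties that keep changing, possibly without bound or monotonicity. The finite-length argument follows the Łojasiewicz method, as in [9].

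**Varying penalties.** The condition $\sum_t1/\rho_t=\infty$ appears in the convex robust PCA analysis of Lin, Chen and Ma [10]. Magnússon et al. [11] use it for a nonconvex penalty method with zero multipliers and no set constraints, assuming that the iterates converge. Yuan [12] gives complexity bounds for a proximal linearized ADMM with increasing penalties. Non-monotone schedules are usually analyzed under convexity and a bound on their variation [13, 14]. In particular, Xiao and Razaviyayn [14] test such schedules on LLM quantization and note that their residual guarantee does not apply there.

**Guarantees for hard thresholding.** Iterative hard thresholding matches the best $s$-sparse objective when $k\gtrsim\kappa^2s$ [15, 16]. We use the relative concavity inequality of Liu and Barber [16] and adapt their weighted telescoping argument to ADMM. Axiotis and Sviridenko [17] reach $k=O(\kappa s)$ with a different algorithm. Theorem 5 shows that ALPS cannot do so with a nondecreasing schedule. Projected gradient descent with standard step sizes avoids spurious limits at singular points of the constraint set [18]. The failure in Theorem 4(c) resembles the "apocalypses" of [19], but is caused by the growth of the penalty.

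## 3 Convergence and Solution Quality of ALPS

### 3.1 Problem formulation

Let $\widehat W\in\mathbb R^{N_{in}\times N_{out}}$ be the dense weights and $X$ the calibration activations. Put $H=X^\top X+\lambda_2I$ with $\lambda_2\ge0$, and assume $H\ne0$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|Y\|_M^2=\langle Y,MY\rangle$. With $n=N_{in}N_{out}$ and $1\le k\le n$, the pruning problem is

$$\min_W\ f(W):=\tfrac12\|W-\widehat W\|_H^2\quad\text{s.t.}\quad\|W\|_0\le k.\tag{1}$$

Let $L$ and $\mu$ be the largest and smallest eigenvalues of $H$, and let $\kappa=L/\mu\in[1,\infty]$. Let $f_s^*$ be the minimum of $f$ over matrices with at most $s$ nonzero entries. A feasible $D$ is *optimal on its support* if it minimizes $f$ among matrices supported in $\operatorname{Supp}(D)$. Every local minimizer of (1) has this property.

Algorithm 1 of [1] starts from $D_0=\widehat W$, $V_0=0$ and iterates

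$$\begin{aligned}
W_{t+1}&=(H+\rho_tI)^{-1}(H\widehat W-V_t+\rho_tD_t),\\
D_{t+1}&=P_k(Z_{t+1}),\qquad Z_{t+1}=W_{t+1}+V_t/\rho_t,\\
V_{t+1}&=V_t+\rho_t(W_{t+1}-D_{t+1}).
\end{aligned}\tag{2}$$

Here $\rho_t>0$, and $P_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily. We denote the set of kept positions by $S_{t+1}$ and put

$$\tau_t=\sum_{j=0}^{t-1}\frac1{\rho_j}.$$

### 3.2 Convergence without summability

Our main result is the following theorem, proved in Appendix A.

**Theorem 1.** *Suppose that one of the following holds:*

* **(M)** *the sequence $\rho_t$ is eventually nondecreasing and $\lim_t\rho_t\in(L,\infty]$;*
* **(F)** *$\rho_t\ge5L$ for all large $t$.*

*Then the iterates (2) have the following properties.*

*(a) We have $\sum_t\|D_{t+1}-D_t\|<\infty$, and $D_t$ and $W_t$ converge to a common feasible limit $\bar D$. Moreover,*

$$\|D_t-\bar D\|+\|W_t-\bar D\|\le Ke^{-c\tau_t}\qquad(t\ge1).$$

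*The constant $K$ depends on the run, while $c>0$ depends only on the instance. If $\mu>0$, one can take $c=\mu/32$.*

*(b) If $\tau_t\to\infty$, then $\bar D$ is optimal on its support.*

*(c) If $\limsup_t\tau_t/\log t=\infty$, then $\bar D$ is a local minimizer of (1).*

**Schedules covered.** Summability forces $\rho_t\to\infty$, so it is a special case of (F). The theorem concerns a single run, so $\rho_t$ may be chosen from the iterates. For example, any adaptive rule with a floor of $5L$ converges. If the rule also has a ceiling, it converges linearly to a local minimizer, however much the penalty oscillates.

**Idea of the proof.** We view (2) as projected gradient descent with an error governed by $E_t=\nabla f(D_t)+V_t$. An exact identity shows that $f(D_t)$ plus a weighted squared norm of $E_t$ decreases, provided the penalty exceeds $L$ and does not fall. A sharp fall in the penalty can inflate the weight by an arbitrary factor. We pay for this by comparing the new support with both of the two preceding supports.

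We next improve the quantitative part of the theorem of [1]. The proof is in Appendix B.

**Theorem 2.** *For every nondecreasing schedule and every $t\ge2$,*

$$\max\{\|D_{t+1}-D_t\|,\ \|W_{t+1}-D_{t+1}\|\}\le\frac{C_t}{\rho_t},\qquad C_t=4L\|\widehat W\|\min\Big\{\sqrt{1+L\tau_t},\ \frac{4n\sqrt\kappa}{k}\Big\}.$$

*For $t=0,1$ the bound holds with $C_t+\rho_0\|\widehat W\|$ in place of $C_t$.*

**Size of the constant.** The constant in [1] contains the factor $\exp(3L\tau_\infty)$. With the default schedule and normalization of [1], $\tau_\infty\ge130$ and $L\ge1$, so this factor is at least $e^{390}$. Theorem 2 has $\sqrt{1+L\tau_\infty}$ in its place. If $\mu>0$, for instance when $\lambda_2>0$, then every nondecreasing schedule satisfies

$$C_t\le C_*:=16L\sqrt\kappa\,(n/k)\|\widehat W\|.$$

**Extension to other constraint sets.** The proof of Theorem 1 uses only that $S_{t+1}$ minimizes the discarded norm over a finite family of supports. The theorem therefore holds for N:M, transposable N:M and block sparsity with exact projections. Theorem 2 holds for N:M sparsity with $k/n=N/M$. For projection onto a fixed finite quantization grid, condition (M) makes $D_t$ eventually constant (Remark 1 in Appendix A).

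### 3.3 Approximation guarantees

Local optimality says little about the quality of a support. The next theorem, proved in Appendix C, compares the iterates with the best sparse solution.

**Theorem 3.** *Let the schedule be nondecreasing, let $1\le s\le k$, and put $\gamma=\sqrt{s/k}$.*

*(a) Suppose $\rho_0>L$. For every $Y$ with $\|Y\|_0\le s$ and every $T\ge1$,*

$$f(D_{T+1})\le f(Y)+\frac{\|\widehat W-Y\|^2}{2\sum_{t=0}^{T-1}(1-\gamma)^t/\rho_t},\tag{3}$$

*where $0^0=1$. If also $\mu>0$ and $\rho_t\le\rho_0(1+\varepsilon)^t$ for some $\varepsilon\ge0$, then*

$$f(\bar D)\le\Big(1+\frac{\rho_0}{\mu}(\gamma+\varepsilon)\Big)f_s^*.\tag{4}$$

*(b) Suppose $\mu>0$ and $\rho_{t_0}>L$ for some $t_0\ge1$, with no condition on $\rho_0$. For every $T\ge t_0$,*

$$f(D_{T+1})\le f_s^*+\frac{C_*^2}{\min\{L,\rho_{t_0}-L\}}\exp\Big(-\frac34\sum_{t=t_0}^{T-1}\Big(\frac{\mu}{\rho_t}-\gamma\Big)_+\Big).\tag{5}$$

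Taking $\rho_0=2L$ and $\varepsilon\le\gamma$ in (4) gives

$$f(\bar D)\le\big(1+4\kappa\sqrt{s/k}\big)f_s^*.\tag{6}$$

If $k>\kappa^2s$, then by (5) every nondecreasing schedule with limit in $(L,\mu/\gamma)$ gives $f(\bar D)\le f_s^*$.

**Geometric schedules.** Part (b) also applies to schedules that start low and grow geometrically, as in [1]. Let $\rho_t=\rho_0(1+\varepsilon)^t$ with $\rho_0<2L$ and $\varepsilon>0$, and let $k\ge64\kappa^2s$. At least $\lfloor(\log2)/\varepsilon\rfloor$ penalties lie in $[2L,4L]$, and each contributes at least $1/(8\kappa)$ to the sum in (5). Hence

$$f(\bar D)\le f_s^*+\frac{C_*^2}{L}\exp\Big(-\frac{3}{32\kappa}\Big\lfloor\frac{\log2}{\varepsilon}\Big\rfloor\Big).$$

The excess error is thus exponentially small in the inverse growth rate.

## 4 Worst-Case Instances

This section shows that our conditions on nondecreasing schedules are exact and that the ratio (6) has the right order. All instances use the initialization of (2).

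### 4.1 Exact conditions on the schedule

The following characterization is proved in Appendix D.

**Theorem 4.** *Fix $\Lambda\in(0,\infty]$ and a nondecreasing schedule with limit $\rho_\infty\in(0,\infty]$. Consider all instances of (1) with $L<\Lambda$.*

*(a) $D_t$ converges on every instance if and only if $\rho_\infty\ge\Lambda$.*

*(b) $D_t$ converges on every instance to a point that is optimal on its support if and only if $\rho_\infty\ge\Lambda$ and $\tau_t\to\infty$.*

*(c) $D_t$ converges on every instance to a local minimizer if and only if $\rho_\infty\ge\Lambda$ and $\limsup_t\tau_t/\log t=\infty$.*

For $\Lambda=\infty$, the guarantees are as follows.

| Schedule | Covered by [1] | Convergence | Optimal on support | Local minimizer |
|---|---|---|---|---|
| $\rho_0(t+1)^\alpha$, $0<\alpha<1$ | no | yes | yes | yes |
| $\rho_0(t+1)$ | no | yes | yes | can fail |
| $\rho_0(t+1)^\alpha$, $\alpha>1$, or geometric | yes | yes | can fail | can fail |

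ALPS finishes by refitting the weights on the final support. An exact refit restores optimality on the support, but in our example it does not restore local optimality.

### 4.2 A lower bound for all nondecreasing schedules

The next result, proved in Appendix E, applies to every support that the algorithm visits. It therefore covers adaptive schedules, early stopping and refitting.

**Theorem 5.** *For every $1<\kappa<\infty$ and all integers $1\le s\le k$, there is an instance with condition number $\kappa$ and $f_s^*>0$ with the following property. For every nondecreasing schedule, every $t\ge1$ and every $Y$ supported in $S_t$,*

$$f(Y)\ge\frac{\kappa}{184}\sqrt{\frac sk}\;f_s^*.$$

Together with (6), this shows that the best worst-case ratio over nondecreasing schedules is $\Theta(\kappa\sqrt{s/k})$ throughout the range $s\le k\le\kappa^2s$. It also shows that $k=\Omega(\kappa^2s)$ is necessary to guarantee the value $f_s^*$.

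## 5 Conclusion

For nondecreasing penalties, we have determined when the ALPS iteration converges, when its limit is locally optimal, and the order of its best worst-case approximation ratio. Above a floor of $5L$, convergence needs no assumption on how the penalty varies.

Some questions remain. We do not know the best floor for non-monotone schedules, which lies between $L$ and $5L$. The bound (4) is proved only for $\rho_0>L$. The upper bounds apply directly after the diagonal rescaling used in [1], but the instance of Theorem 5 does not have unit diagonal. Finally, our results are worst-case statements, and they do not explain why penalties below $L$ can suffice on real layers.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $[Y]_S$ is the matrix that agrees with $Y$ on $S$ and vanishes elsewhere. We write

$$f_t=f(D_t),\quad G_t=\nabla f(D_t),\quad E_t=G_t+V_t,\quad U_t=\nabla f(W_{t+1}),\quad\Delta_t=D_{t+1}-D_t,$$

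$$A_t=H(H+\rho_tI)^{-1},\qquad M_t=\rho_tI-H.$$

The matrices $A_t$ and $M_t$ are functions of $H$, so they all commute. For $t\ge0$, the $W$-update gives

$$W_{t+1}=D_t-(H+\rho_tI)^{-1}E_t,\qquad U_t=G_t-A_tE_t=\rho_tA_t\big(D_t-\widehat W-V_t/\rho_t\big).\tag{7}$$

Its optimality condition is $U_t+V_t+\rho_t(W_{t+1}-D_t)=0$. Hence

$$Z_{t+1}=D_t-U_t/\rho_t,\qquad V_{t+1}=\rho_t(Z_{t+1}-D_{t+1})=-U_t-\rho_t\Delta_t.\tag{8}$$

Adding $G_{t+1}=G_t+H\Delta_t$ to the last expression yields

$$E_{t+1}=A_tE_t-M_t\Delta_t.\tag{9}$$

Note that $E_0=U_0=0$ and $Z_1=\widehat W$. For $t\ge1$, $D_t$ is supported in $S_t$ and $V_t$ is supported in its complement. Since $S_{t+1}$ minimizes the discarded norm, every set $S$ of $k$ positions satisfies

$$\|V_{t+1}\|\le\big\|[\rho_tD_t-U_t]_{S^c}\big\|.\tag{10}$$

Taking $S=S_t$ gives, for $t\ge1$,

$$\sigma_t:=\|U_t\|^2-\|V_{t+1}\|^2\ge\|[U_t]_{S_t}\|^2\ge0.\tag{11}$$

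Whenever $\rho_t>L$, define

$$p_t=\tfrac12\|A_tE_t\|^2_{M_t^{-1}},\qquad q_{t+1}=\tfrac12\|E_{t+1}\|^2_{M_t^{-1}},\qquad r_t=\frac{\|E_t\|^2}{2\rho_t}.$$

The argument rests on two lemmas, proved in Sections A.1 and A.2.

**Lemma 1.** *If $t\ge1$ and $\rho_t>L$, then*

$$f_{t+1}+q_{t+1}+\frac{\sigma_t}{2\rho_t}=f_t+p_t.\tag{12}$$

*If moreover $\rho_t\ge\rho_{t-1}>L$, then*

$$f_{t+1}+q_{t+1}\le f_t+\tfrac14q_t.\tag{13}$$

**Lemma 2.** *If $t\ge2$ and $\rho_{t-1},\rho_t\ge5L$, then*

$$r_t\le21\Big(q_t+\frac{\sigma_t}{2\rho_t}\Big)+\frac18r_{t-1}.$$

We now prove the theorem. Below, $t$ is sufficiently large, and $K$ denotes constants independent of $t$.

**Step 1: descent and step length.** Put $Q_t=q_t$ under (M), and $Q_t=q_t+r_{t-1}/144$ under (F). We claim that in both cases

$$f_{t+1}+Q_{t+1}\le f_t+\tfrac78Q_t,\qquad\|E_t\|^2\le2\rho_{t-1}Q_t.\tag{14}$$

The second inequality holds because $M_{t-1}\preceq\rho_{t-1}I$. Under (M), the first follows from (13).

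Under (F), we have $\|A_t\|_2\le1/6$ and $M_t\succeq\frac45\rho_tI$, so $p_t\le\frac5{144}r_t$. Then (12) and Lemma 2 give

$$f_{t+1}+Q_{t+1}\le f_t-\frac{\sigma_t}{2\rho_t}+\frac{r_t}{24}\le f_t+\frac78q_t+\frac{r_{t-1}}{192}\le f_t+\frac78Q_t.$$

This proves (14). The nonnegative sequence $f_t+Q_t$ therefore decreases to a limit $\bar f$. Also $\sum_tQ_t<\infty$, and so $f_t\to\bar f$.

Let $\beta_t=\sqrt{Q_t/\rho_{t-1}}$. By (14), $\|E_{t+1}\|/\rho_t\le\sqrt2\,\beta_{t+1}$. Under (M), $\|E_t\|/\rho_t\le\sqrt2\,\beta_t$. Under (F), $r_t\le144Q_{t+1}$ gives $\|E_t\|/\rho_t\le\sqrt{288}\,\beta_{t+1}$. Since $\liminf_t\rho_t>L$, we have $\|M_t^{-1}\|_2\le K/\rho_t$. Thus (7) and (9) imply

$$\|\Delta_t\|+\|W_{t+1}-D_t\|+\|E_t\|/\rho_t\le K(\beta_t+\beta_{t+1}).\tag{15}$$

**Step 2: proof of (a).** Fix a set $S$ of $k$ positions. On the matrices supported in $S$, the function $f$ is a nonnegative convex quadratic, so it attains a minimum $m_S$. Choose $\nu\in(0,L]$ no larger than any nonzero eigenvalue of these finitely many restricted Hessians. If $\mu>0$, we take $\nu=\mu$. Diagonalizing the restricted Hessian gives

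$$f(Y)-m_S\le\frac{\|[\nabla f(Y)]_S\|^2}{2\nu}\qquad\text{whenever }\operatorname{Supp}(Y)\subseteq S.$$

There are finitely many values $m_S$, and $m_{S_t}\le f_t\to\bar f$. Hence $m_{S_t}\le\bar f$ for large $t$. Also $[G_t]_{S_t}=[E_t]_{S_t}$. The gap $\delta_t:=f_t+Q_t-\bar f\ge0$ therefore satisfies

$$\delta_t\le\frac{\|E_t\|^2}{2\nu}+Q_t\le\frac{2\rho_{t-1}}{\nu}Q_t.$$

By (14), $\delta_t-\delta_{t+1}\ge Q_t/8$. Combining the two bounds gives

$$\delta_{t+1}\le\Big(1-\frac{\nu}{16\rho_{t-1}}\Big)\delta_t,\qquad\sqrt{\delta_t}-\sqrt{\delta_{t+1}}\ge\frac1{16}\sqrt{\frac\nu2}\,\beta_t.$$

For the second inequality we used $\sqrt{\delta_t}-\sqrt{\delta_{t+1}}\ge(\delta_t-\delta_{t+1})/(2\sqrt{\delta_t})$. If $\delta_t=0$, then $Q_t=0$ and the inequality is trivial.

Telescoping the second inequality and iterating the first, we obtain

$$\sum_{j\ge t}\beta_j\le K\sqrt{\delta_t}\le Ke^{-c\tau_t},\qquad c=\nu/32.$$

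Shifting the index of $\tau_t$ by one changes only $K$, because $1/\rho_t\le1/L$. By (15), the sequence $D_t$ has finite length and $W_{t+1}-D_t\to0$. Their common limit $\bar D$ is feasible, since the feasible set is closed. Moreover,

$$\|D_t-\bar D\|+\|W_t-\bar D\|+\|\Delta_t\|+\|E_t\|/\rho_t\le Ke^{-c\tau_t}.\tag{16}$$

Enlarging $K$ covers the finitely many early indices.

**Step 3: proof of (b).** By (14), $\sum_t\|E_t\|^2/\rho_{t-1}<\infty$. If $\tau_t\to\infty$, then $E_t\to0$ along a subsequence. For large $t$ we have $\operatorname{Supp}(\bar D)\subseteq S_t$, and $G_t=E_t$ on $S_t$. Hence $\bar G:=\nabla f(\bar D)$ vanishes on $\operatorname{Supp}(\bar D)$. Convexity gives (b).

**Step 4: proof of (c).** We first show that $\liminf_t\rho_te^{-c\tau_t}=0$. Otherwise $e^{c\tau_t}/\rho_t\le K$ for large $t$. Since $c/\rho_t\le1$, this implies

$$e^{c\tau_{t+1}}-e^{c\tau_t}\le2c\,e^{c\tau_t}/\rho_t\le2cK.$$

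Then $\tau_t=O(\log t)$, contrary to the hypothesis.

By (16), there is therefore a subsequence along which $\rho_t(D_t-\bar D)$, $\rho_t\Delta_t$ and $E_t$ all tend to zero. By (7) and (8), $U_t\to\bar G$ and $V_{t+1}\to-\bar G$ along it.

Let $S$ be any set of $k$ positions containing $\operatorname{Supp}(\bar D)$. Then $\rho_t[D_t]_{S^c}\to0$ along the subsequence, and (10) gives $\|\bar G\|\le\|[\bar G]_{S^c}\|$. Thus $[\bar G]_S=0$, and $\bar D$ minimizes $f$ among matrices supported in $S$. Every feasible matrix close enough to $\bar D$ is supported in such a set $S$. This proves (c). $\square$

**Remark 1.** Replace $P_k$ by a nearest-point map onto any nonempty closed set. Then (7)–(9) still hold. Also $\sigma_t\ge0$ for $t\ge1$, because $\|Z_{t+1}-D_{t+1}\|\le\|Z_{t+1}-D_t\|$. Lemma 1 and case (M) of Step 1 use nothing else, so $\Delta_t\to0$. If the set is finite, $D_t$ is eventually constant.

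### A.1 Proof of Lemma 1

Expanding (9) in the $M_t^{-1}$ norm gives, for every $t\ge0$ with $\rho_t>L$,

$$p_t-q_{t+1}=\langle A_tE_t,\Delta_t\rangle-\tfrac12\|\Delta_t\|^2_{M_t}.\tag{17}$$

By (8), $\sigma_t=-2\rho_t\langle U_t,\Delta_t\rangle-\rho_t^2\|\Delta_t\|^2$. Since $f$ is quadratic and $G_t=U_t+A_tE_t$,

$$f_{t+1}-f_t=\langle U_t+A_tE_t,\Delta_t\rangle+\tfrac12\|\Delta_t\|_H^2=-\frac{\sigma_t}{2\rho_t}+\langle A_tE_t,\Delta_t\rangle-\tfrac12\|\Delta_t\|^2_{M_t}.$$

Together with (17), this is (12). If $\rho_t\ge\rho_{t-1}>L$, then $0\preceq A_t\preceq\frac12I$ and $M_t^{-1}\preceq M_{t-1}^{-1}$. These matrices commute, so $p_t\le q_t/4$, and (13) follows. $\square$

### A.2 Proof of Lemma 2

Let $\theta=\rho_t/\rho_{t-1}$. If $\theta\ge1/20$, then $q_t\ge\|E_t\|^2/(2\rho_{t-1})\ge r_t/20$, and we are done. Assume $\theta<1/20$, and put

$$J=S_{t-1}\cup S_t,\qquad N=S_t\setminus S_{t-1},\qquad\Gamma=U_t-U_{t-1},\qquad u=\|[U_{t-1}]_N\|.$$

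Outside $S_{t-1}$ we have $\rho_{t-1}Z_t=-U_{t-1}$. Therefore

$$[V_t]_{J^c}=-[U_{t-1}]_{J^c},\qquad[\rho_tD_t]_N=-\theta[U_{t-1}]_N,\qquad\|[V_t]_J\|\le u.\tag{18}$$

The inequality in (18) is (10) at time $t-1$ with $S=S_{t-1}$, after squaring and cancelling the entries in $J^c$.

By (11), $\|[U_t]_N\|\le\sqrt{\sigma_t}$, and hence $u\le\sqrt{\sigma_t}+\|[\Gamma]_N\|$. Next, apply (10) at time $t$ with the older support $S=S_{t-1}$. By (18),

$$\|V_{t+1}\|^2\le\|[U_t]_{J^c}\|^2+(\sqrt{\sigma_t}+\theta u)^2.$$

The definition of $\sigma_t$ then gives

$$\|[U_t]_J\|\le\sqrt{\sigma_t+(\sqrt{\sigma_t}+\theta u)^2}\le\sqrt{2\sigma_t}+\theta u.$$

By (7), $(I-A_t)E_t=U_t+V_t$, and $\|A_t\|_2\le1/6$. Splitting over $J$ and $J^c$, we get

$$\begin{aligned}
\tfrac56\|E_t\|&\le\|[U_t]_J\|+\|[V_t]_J\|+\|[\Gamma]_{J^c}\|\\
&\le(\sqrt2+1+\theta)\sqrt{\sigma_t}+(1+\theta)\|[\Gamma]_N\|+\|[\Gamma]_{J^c}\|\\
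&\le2.465\sqrt{\sigma_t}+1.45\|\Gamma\|.
\end{aligned}\tag{19}$$

The last line uses Cauchy–Schwarz, the disjointness of $N$ and $J^c$, and $1+1.05^2=1.45^2$.

It remains to bound $\Gamma$. By (7), $\Gamma=H\Delta_{t-1}+A_{t-1}E_{t-1}-A_tE_t$. Eliminating $\Delta_{t-1}$ with (9) gives

$$\Gamma=\rho_{t-1}M_{t-1}^{-1}A_{t-1}E_{t-1}-(HM_{t-1}^{-1}+A_t)E_t.$$

Since $\rho_{t-1}\ge5L/\theta$, the matrices $\rho_{t-1}M_{t-1}^{-1}A_{t-1}$ and $HM_{t-1}^{-1}$ both have spectral norm at most

$$\frac{L}{\rho_{t-1}-L}\le\frac{\theta}{4.95}\le\frac1{99}.$$

Thus $\|\Gamma\|\le\frac{\theta}{4.95}\|E_{t-1}\|+(\frac16+\frac1{99})\|E_t\|$. We substitute this in (19) and use $\frac56-1.45(\frac16+\frac1{99})>0.577$ to obtain

$$\|E_t\|\le4.28\sqrt{\sigma_t}+0.51\,\theta\|E_{t-1}\|.$$

Divide by $\sqrt{2\rho_t}$. Since $0.51\sqrt\theta<1/8$,

$$\sqrt{r_t}\le4.28\sqrt{\sigma_t/(2\rho_t)}+\tfrac18\sqrt{r_{t-1}}.$$

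The lemma follows from $(x+y/8)^2\le\frac87x^2+\frac18y^2$ and $\frac87(4.28)^2<21$. $\square$

## Appendix B: Proof of Theorem 2

Let $B_t=\min\{\sqrt{1+L\tau_t},\,4n\sqrt\kappa/k\}$. This sequence is nondecreasing and at least $1$. We use the following lemma, proved in Section B.1.

**Lemma 3.** *For a nondecreasing schedule, $\|Z_t\|\le B_t\|\widehat W\|$ for all $t\ge1$.*

For $t\ge1$, the matrices $D_t$ and $V_t$ have disjoint supports, and $Z_t=D_t+V_t/\rho_{t-1}$. Monotonicity of the schedule gives

$$\|D_t-V_t/\rho_t\|^2=\|D_t\|^2+\|V_t/\rho_t\|^2\le\|Z_t\|^2.\tag{20}$$

Since $\|\rho_tA_t\|_2\le L$, equations (7) and (11) and Lemma 3 imply

$$\|V_{t+1}\|\le\|U_t\|\le L(\|Z_t\|+\|\widehat W\|)\le C_t/2\qquad(t\ge1).\tag{21}$$

Now $\rho_t\Delta_t=-U_t-V_{t+1}$ and $\rho_t(W_{t+1}-D_{t+1})=V_{t+1}-V_t$. For $t\ge2$, both have norm at most $C_t$. For $t=0,1$, use in addition $U_0=V_0=0$ and $\|V_1\|\le\rho_0\|\widehat W\|$. $\square$

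### B.1 Proof of Lemma 3

By (7) and (8),

$$Z_{t+1}=(I-A_t)D_t+A_t(V_t/\rho_t+\widehat W).\tag{22}$$

For $0\le a<1$ and real $x,y,w$, we have

$$((1-a)x+ay)^2\le(1-a)x^2+ay^2,\qquad a(y+w)^2\le y^2+\tfrac{a}{1-a}w^2.\tag{23}$$

Apply both inequalities to (22) in an eigenbasis of $H$, and note that $A_t(I-A_t)^{-1}=H/\rho_t$. With (20) and $\|D_t\|^2\ge\frac kn\|Z_t\|^2$, this gives

$$\|Z_{t+1}\|^2\le\|Z_t\|^2-\|D_t\|^2_{A_t}+\frac{\|\widehat W\|_H^2}{\rho_t}\le\Big(1-\frac kn\cdot\frac{\mu}{\mu+\rho_t}\Big)\|Z_t\|^2+\frac{L\|\widehat W\|^2}{\rho_t}.\tag{24}$$

Summing from $Z_1=\widehat W$ gives $\|Z_t\|^2\le(1+L\tau_t)\|\widehat W\|^2$.

Now let $\mu>0$ and $B=4n\sqrt\kappa/k$. We show that the bound $\|Z_t\|\le B\|\widehat W\|$ passes from $t$ to $t+1$. If $\rho_t\ge\mu$, this follows from (24), since $\mu/(\mu+\rho_t)\ge\mu/(2\rho_t)$ and $B^2\ge2\kappa n/k$.

If $\rho_t<\mu$, then $A_t\succeq\frac12I$. Separate the term $A_t\widehat W$ in (22), and apply the first inequality of (23) to the rest:

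$$\|Z_{t+1}\|\le\sqrt{\|Z_t\|^2-\tfrac12\|D_t\|^2}+\|\widehat W\|\le\Big(1-\frac k{4n}\Big)\|Z_t\|+\|\widehat W\|.$$

This is at most $B\|\widehat W\|$, since $B\ge4n/k$. $\square$

## Appendix C: Proof of Theorem 3

Fix $Y$ with $\|Y\|_0\le s$, and put $R_t=D_t-Y$ and $\Phi_t=f_t+q_t$. The next lemma follows from the relative concavity bound of Liu and Barber [16]. We include a proof in Section C.1.

**Lemma 4.** *For every $t\ge1$,*

$$f_t-f(Y)\le\langle E_t,R_t\rangle+\frac{\gamma\rho_{t-1}}2\|R_t\|^2-\frac12\|R_t\|_H^2.$$

**Proof of (a).** Set $q_0=0$, and recall that $E_0=0$. By (9) and (17), for $t\ge0$,

$$\langle E_{t+1},R_{t+1}\rangle=\tfrac12\|R_t\|^2_{M_t}-\tfrac12\|R_{t+1}\|^2_{M_t}+\langle A_tE_t,R_t\rangle+p_t-q_{t+1}.$$

Lemma 4 at time $t+1$ therefore gives

$$\Phi_{t+1}-f(Y)\le\frac{\rho_t}2\big(\|R_t\|^2-(1-\gamma)\|R_{t+1}\|^2\big)+\Big[\langle A_tE_t,R_t\rangle-\tfrac12\|R_t\|_H^2+p_t\Big].\tag{25}$$

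Completing the square shows that the bracket is at most $\frac12\|(H+\rho_tI)^{-1}E_t\|_H^2+p_t$. For each eigenvalue $h$ of $H$,

$$\frac{h}{(h+\rho_t)^2}+\frac{h^2}{(h+\rho_t)^2(\rho_t-h)}=\frac{h\rho_t}{(h+\rho_t)^2(\rho_t-h)}\le\frac1{4(\rho_t-h)}.$$

By monotonicity of the schedule, the bracket is at most $q_t/4$. For $t=0$ this holds because $E_0=0$.

By (13), $\Phi_{t+2}\le\Phi_{t+1}-\frac34q_{t+1}$. Put $\Psi_t=\frac12\|R_t\|^2+q_t/(4\rho_t)$. Dividing (25) by $\rho_t$ and using $\rho_{t+1}\ge\rho_t$, we get

$$\frac{\Phi_{t+2}-f(Y)}{\rho_t}\le\Psi_t-(1-\gamma)\Psi_{t+1}.$$

Multiply by $(1-\gamma)^t$ and sum over $0\le t<T$. The right side telescopes to at most $\Psi_0=\frac12\|\widehat W-Y\|^2$. On the left, $\Phi_{t+2}\ge\Phi_{T+1}\ge f_{T+1}$. This proves (3).

The limit $\bar D$ exists by Theorem 1. If $\rho_t\le\rho_0(1+\varepsilon)^t$, then

$$\sum_{t\ge0}\frac{(1-\gamma)^t}{\rho_t}\ge\frac1{\rho_0(\gamma+\varepsilon)}.$$

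Take $Y$ with $f(Y)=f_s^*$ and use $\|\widehat W-Y\|^2\le2f(Y)/\mu$. This gives (4).

**Proof of (b).** Take $Y$ with $f(Y)=f_s^*$. Let $t\ge t_0$, and suppose that $\eta:=\mu-\gamma\rho_t>0$. Lemma 4 gives

$$f_{t+1}-f_s^*\le\frac{\|E_{t+1}\|^2}{2\eta}\le\frac{\rho_t-\mu}{\eta}\,q_{t+1}.$$

As $\eta\le\mu$, it follows that $\Phi_{t+1}-f_s^*\le\rho_tq_{t+1}/\eta$. Combining this with (13),

$$(\Phi_{t+2}-f_s^*)_+\le\Big(1-\frac34\Big(\frac\mu{\rho_t}-\gamma\Big)_+\Big)(\Phi_{t+1}-f_s^*)_+.\tag{26}$$

If $\eta\le0$, then (26) holds by (13) alone.

It remains to bound $\Phi_{t_0+1}$. Lemma 3 gives $\|D_{t_0+1}-\widehat W\|\le C_*/(2L)$, and (21) gives $\|V_{t_0+1}\|\le C_*/2$. Hence $\|E_{t_0+1}\|\le C_*$, and

$$\Phi_{t_0+1}\le\frac{C_*^2}{8L}+\frac{C_*^2}{2(\rho_{t_0}-L)}\le\frac{C_*^2}{\min\{L,\rho_{t_0}-L\}}.$$

Iterating (26) proves (5). $\square$

### C.1 Proof of Lemma 4

Let $z_*$ be the smallest magnitude of an entry of $Z_t$ on $S_t$, and let $m=|\operatorname{Supp}(Y)\setminus S_t|\le s$. The entries of $V_t$ vanish on $S_t$ and have magnitude at most $\rho_{t-1}z_*$. Therefore

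$$-\langle V_t,R_t\rangle\le\rho_{t-1}z_*\sqrt m\,\|[R_t]_{S_t^c}\|.$$

The matrix $Y$ vanishes on at least $k-s+m\ge m/\gamma^2$ positions of $S_t$, so $z_*\sqrt m\le\gamma\|[R_t]_{S_t}\|$. It follows that $-\langle V_t,R_t\rangle\le\frac12\gamma\rho_{t-1}\|R_t\|^2$. Substituting this in the identity

$$f_t-f(Y)=\langle E_t-V_t,R_t\rangle-\tfrac12\|R_t\|_H^2$$

proves the lemma. $\square$

## Appendix D: Proof of Theorem 4

Sufficiency follows in each case from Theorem 1. For necessity we give two instances, both with $N_{in}=2$, $N_{out}=1$ and $k=1$.

**The case $\rho_\infty<\Lambda$.** Choose $h\in(\rho_\infty,\Lambda)$, and let $H=hI$ and $\widehat W=(1,1)$. Suppose that $D_t\to\bar D$. We have $\|A_t\|_2\le h/(h+\rho_0)<1$ and $M_t\Delta_t\to0$, so (9) gives $E_t\to0$. By (7) and (8),

$$Z_t\to\bar Z:=\bar D-\nabla f(\bar D)/\rho_\infty.$$

By symmetry we may assume that $S_t=\{1\}$ infinitely often. Then $\bar D=(\bar Z_1,0)$ and $|\bar Z_1|\ge|\bar Z_2|$. The first relation forces $\bar D=(1,0)$. Hence $\bar Z=(1,h/\rho_\infty)$, which contradicts the second. So $\rho_\infty\ge\Lambda$ is necessary in (a), (b) and (c).

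**The case $\tau_t=O(\log t)$.** Choose $K>0$ with $\sum_{j=1}^t1/\rho_j\le K\log(t+1)$ for all $t\ge1$. Choose $\epsilon>0$ with $6\epsilon\le\min\{\rho_0,1/K,\Lambda\}$, and let

$$H=\epsilon\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad\widehat W=(2,1).$$

Then $H\succ0$, $L<6\epsilon\le\Lambda$ and $H\widehat W=(0,\epsilon)$. Put $x_t=\epsilon/\rho_t\le1/6$. We prove by induction on $t\ge1$ that

$$D_t=(d_t,0),\quad V_t=(0,\epsilon+y_t),\quad0\le y_t\le\frac{\rho_{t-1}d_t}2,\quad d_t\ge2\exp\Big(-3\sum_{j=1}^{t-1}x_j\Big).\tag{27}$$

For $t=1$, this holds with $d_1=2$ and $y_1=\rho_0-\epsilon$.

Assume (27), and write $x=x_t$, $d=d_t$ and $w=y_t/\rho_t\in[0,d/2]$. Computing (2) gives $Z_{t+1}=(d',\,x+w')$, where

$$d'=\frac{(1+5x)d-2xw}{1+6x+x^2},\qquad w'=\frac{2xd+(5x+x^2)w}{1+6x+x^2}.$$

Since $0<x\le1/6$,

$$d'\ge\frac{(1+4x)d}{1+6x+x^2}\ge(1-2x)d\ge e^{-3x}d,\qquad0\le w'\le\frac{(9x+x^2)d}{2(1+6x+x^2)}\le\frac{d'}2.$$

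In particular, $d'\ge2(t+1)^{-3\epsilon K}\ge2/\sqrt{t+1}$. Monotonicity of the schedule gives

$$x\le\frac1t\sum_{j=1}^tx_j\le\frac{\log(t+1)}{6t}<\frac1{\sqrt{t+1}}\le\frac{d'}2.$$

Thus $0<x+w'<d'$, and the first coordinate is kept. This proves (27) at time $t+1$, with $d_{t+1}=d'$ and $y_{t+1}=\rho_tw'$.

Any limit of $D_t$ therefore has the form $(\bar d,0)$, and $\nabla f(\bar d,0)=\epsilon(\bar d,\,-2\bar d-1)$. If $\bar d\ne0$, this point is not optimal on its support. If $\bar d=0$, then $f$ decreases along the feasible direction $(0,1)$. In neither case is the limit a local minimizer, which proves necessity in (c).

If $\tau_t$ is bounded, then (27) gives $\bar d>0$. This proves necessity in (b). $\square$

## Appendix E: Proof of Theorem 5

Let $m=\lfloor\sqrt{ks}\rfloor$, so that $s\le m\le k$ and $m\ge\frac12\sqrt{ks}$. Put $\zeta=s/(8m)\le1/8$. Take $N_{out}=1$, and divide the coordinates into blocks $I_0,I_1,I_2$ of sizes $k-m$, $2m$ and $s$. Define two vectors, constant on each block, by their values on $(I_0,I_1,I_2)$:

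$$\widehat W=(5,1,0),\qquad v=(0,-\zeta,1).$$

Then $\|v\|^2=s(1+\zeta/4)$. Let $\Pi$ be the orthogonal projector onto the span of $v$ and the coordinate vectors of $I_0$, and let

$$H=\Pi+\kappa(I-\Pi).$$

This instance has $\mu=1$ and $L=\kappa$. Since $\widehat W$ has $k+m>s$ nonzero entries, $f_s^*>0$. The following lemma, proved in Section E.1, shows that the algorithm never uses the block $I_2$.

**Lemma 5.** *For every nondecreasing schedule and every $t\ge1$, the set $S_t$ consists of $I_0$ and $m$ coordinates of $I_1$.*

Let $Y$ be supported in $S_t$, and put $x=Y-\widehat W$ and $x'=[x]_{I_1}$. By Lemma 5, $x$ vanishes on $I_2$ and equals $-1$ on at least $m$ coordinates of $I_1$. By Cauchy–Schwarz,

$$\|(I-\Pi)x\|^2=\|x'\|^2-\frac{\langle v,x'\rangle^2}{\|v\|^2}\ge\Big(1-\frac\zeta4\Big)\|x'\|^2\ge\frac{31}{32}m.$$

Hence $2f(Y)\ge\frac{31}{64}\kappa\sqrt{ks}$.

Now let $Y^*$ equal $1/\zeta$ on $I_2$ and vanish elsewhere. It is $s$-sparse, and $Y^*-\widehat W=v/\zeta-5\cdot\mathbf 1_{I_0}$ lies in the range of $\Pi$. Therefore

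$$2f_s^*\le\|Y^*-\widehat W\|^2=25(k-m)+2m+64m^2/s\le89k.$$

The theorem follows, since $64\cdot89/31<184$. $\square$

### E.1 Proof of Lemma 5

We show by induction that $Z_t$ has three properties:

1. On $I_0$, it equals $5$.
2. On $I_2$, it equals a constant $z$ with $|z|\le1/2$.
3. On $I_1$, its $m$ largest entries lie in $[2/3,4]$, and its other $m$ entries lie in $[0,8/3]$.

These properties imply the lemma under any tie-breaking rule. They hold for $Z_1=\widehat W$. Assume them at time $t$, and put

$$\lambda=\frac{\rho_{t-1}}{\rho_t}\in(0,1],\qquad a=\frac\kappa{\kappa+\rho_t},\qquad a_0=\frac1{1+\rho_t}.$$

Then $0<a_0<a<1$ and $A_t=aI-(a-a_0)\Pi$. By (22),

$$Z_{t+1}=D_t+ax-(a-a_0)\Pi x,\qquad x=\widehat W-D_t+\lambda(Z_t-D_t).$$

The vector $x$ vanishes on $I_0$ and equals $\lambda z$ on $I_2$. By property 3, its mean $\bar x$ over $I_1$ lies in $[-1,2]$. Hence

$$\Pi x=\xi v,\qquad\xi=\frac{\lambda z-\bar x/4}{1+\zeta/4},\qquad|\xi|\le1.$$

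In particular, property 1 is preserved.

On $I_2$, the new value is $(a-b)\lambda z+b\bar x/4$, where $b=(a-a_0)/(1+\zeta/4)\in[0,a]$. Its magnitude is at most $1/2$, so property 2 is preserved.

On $I_1$, put $\omega=1+(1-a_0/a)\zeta\xi\in[2/3,4/3]$. A kept entry $y$ of $Z_t$ becomes

$$(1-a)y+a\omega\in[2/3,\ 4-8a/3],$$

and a discarded entry $y$ becomes

$$a(\lambda y+\omega)\in[0,4a].$$

All $2m$ new entries lie in $[0,4]$, and at least $m$ of them are at least $2/3$. Since $\min\{4-8a/3,\,4a\}\le12/5$, at least $m$ of them are at most $8/3$. Thus property 3 is preserved, which completes the induction. $\square$
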